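# Almost Everywhere Exactness of Relaxation and Discretization for Distributed Elliptic Optimal Control Problems with Subanalytic State Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonconvex optimal control problems governed by a scalar semilinear elliptic equation, with finitely many integral equality and inequality constraints that may contain the state gradient. Such constraints can make the relaxed value lower than the classical one, and can make the finite element problems infeasible. We prove that both events are exceptional, whatever the number of constraints. We assume that the domain is subanalytic, that $W^{2,s}$ regularity holds for some $s$ above the dimension, and that the control acts with both signs at every point, with a gain $\theta$. The equality constraints are functionals of the state with $C^2$ subanalytic (e.g. analytic) integrands. Then, for all but countably many gains and almost all constraint levels, the classical and relaxed values coincide, and consistent discretizations converge without any perturbation of the constraints. No normality or second order condition is required. If the equality constraints do not contain the gradient, no gain is excluded; if the other integrands are also $C^1$ in the state and its gradient, the problem has an exact penalty and normal multipliers at almost every feasible level. The main tool is a theorem of Sard type for integral functionals whose Euler–Lagrange equations may be of arbitrary type. Finally, we construct a $C^\infty$ system of two equations with one control for which relaxation fails at almost every feasible level.

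**Keywords.** Optimal control, semilinear elliptic equations, state constraints, relaxed controls, relaxation gap, discretization, Sard's theorem, subanalytic sets.

## 1 Introduction

We study a semilinear elliptic control problem with a compact, possibly nonconvex, control set and with integral constraints on the state and its gradient. Chryssoverghi, Coletsos, Geiser and Kokkinis [6] relax such problems by Young measures, discretize them by finite elements, and solve them by a penalty method. The constraints leave a question open at each of these stages. The relaxed value may be strictly below the classical value. The discrete constraints have to be perturbed, by amounts that depend on an unknown solution or on an auxiliary global minimization. The penalty multipliers may be unbounded. It is argued in [6] that these difficulties are rare or harmless in practice. The usual way to justify such a statement is Sard's theorem, but this theorem is false in infinite dimensions.

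We prove that the first two difficulties are indeed rare, for any number of constraints. We require that the control acts with both signs throughout a subanalytic domain with $W^{2,s}$ regularity, and that the equality constraints are functionals of the state with $C^2$ subanalytic integrands. The cost and the inequality constraints need only have continuous integrands. For all but countably many values of the control gain, and almost all constraint levels, there is no relaxation gap (Theorem 4.2), and consistent unperturbed discretizations converge (Theorem 5.1). If the equality constraints do not contain the gradient, this holds for every gain. In that case, and for differentiable data, we also obtain exact penalization at almost every feasible level (Theorem 6.1). These results do not follow from smoothness alone. For a smooth system of two equations, relaxed controls can attain a whole square of levels while classical controls attain only points on countably many lines (Theorem 7.1).

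The proofs rest on an alternative. If the first variations of the equality constraints, together with their second variations along rapid oscillations, span the space of levels, then nearby controls attain an open cone of levels. This confines the bad levels to countably many Lipschitz hypersurfaces. Otherwise, the graph of the state and its gradient lies in a subanalytic set on which the Poincaré–Cartan form of a combination of the constraints has zero differential. That combination is then a homotopy invariant, and we deduce that the corresponding levels also form a set of codimension at least one (Theorem 3.1).

Earlier criteria for the absence of a gap assume normality or related conditions at the given level; see Warga [20] and, for ordinary differential equations, [2], [14], [15]. Genericity properties of gaps are listed as an open question in [2], in the setting of ordinary differential equations with pointwise constraints. With inequality constraints only, results for almost every level follow from the monotonicity of the value function (cf. [7], Section 6.4). Sard's theorem holds for functionals with Fredholm derivative [8], but fails for general smooth functionals [11] and for smooth endpoint maps [12]. We borrow the use of second variations for openness from geometric control [1], the cone arguments from [4], [17], and the Poincaré–Cartan form from the calculus of variations [5]. We also use the Lipschitz geometry of subanalytic sets due to Mostowski, Parusiński and Valette [13], [16], [18], [19]. Theorem 7.1 is inspired by the examples of Kupka [11] and Kaufman [10].

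## 2 The continuous optimal control problems

Let $\Omega\subset\mathbb R^d$ be a bounded domain with Lipschitz boundary $\Gamma$, and let $U\subset\mathbb R^\nu$ be compact. The state equation is

(2.1) $\quad Ay+f(x,y(x),w(x))=0$ in $\Omega$, $\quad y=0$ on $\Gamma$,

where $Ay:=-\sum_{i,j}\partial_i(a_{ij}\partial_jy)$ and

(2.2) $\quad f(x,y,u):=f^0(x,y)+\theta f^1(x,y,u)$.

The number $\theta\in(0,1]$ is the *gain*. It is fixed unless stated otherwise.

Let $W$ be the set of *classical controls*, the measurable maps $\Omega\to U$. Let $R\supset W$ be the set of *relaxed controls*, the weakly measurable maps from $\Omega$ to the probability measures on $U$. We write $\phi(x,r):=\int_U\phi(x,u)\,r(x)(du)$. The weak star topology of $R$ is induced by the norm $\sum_i2^{-i}|\int_\Omega\phi_i(x,r)dx|$, where $(\phi_i)$ is dense in the unit ball of $C(\bar\Omega\times U)$. The set $R$ is convex and compact, and $W$ is dense in it [20].

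If $y=y_r$ is the state of $r\in R$, the cost and the inequality constraints are given by

(2.3) $\quad G_m(r):=\int_\Omega g_m(x,y,\nabla y,r)\,dx,\quad m=0$ and $m=p+1,\dots,q$.

The equality constraints are given by $G_m(r):=J_m(y_r)$, $m=1,\dots,p$, where $p\ge1$ and

(2.4) $\quad J_m(y):=\int_\Omega g_m(x,y,\nabla y)\,dx+\ell_m(y),\qquad \ell_m(y):=\int_\Gamma\gamma_m\cdot\nabla y\,d\Gamma$.

For a *level* $b\in\mathbb R^q$, Problem $P(\theta,b)$ is to minimize $G_0(r)$ subject to

(2.5) $\quad r\in R,\qquad G_m(r)=b_m,\ \ m=1,\dots,p,\qquad G_m(r)\le b_m,\ \ m=p+1,\dots,q$.

Its value is denoted by $c_R(\theta,b)$, and the infimum over admissible classical controls by $c_W(\theta,b)$. An infeasible problem has value $+\infty$. Clearly $c_R\le c_W$. We set

$$G:=(G_0,\dots,G_q),\qquad \hat G:=(G_1,\dots,G_p),\qquad \hat b:=(b_1,\dots,b_p),$$

and denote by $J,g,\ell$ the vectors with components $J_m,g_m,\ell_m$, $m=1,\dots,p$. The gradient variable is called $\xi$.

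The following assumptions hold in Sections 2–6.

**Assumptions 2.1** The domain $\Omega$ is subanalytic. The coefficients $a_{ij}$ are Lipschitz and uniformly elliptic. For some finite $s>\max(d,2)$, the operator $A$ maps $Y:=W^{2,s}(\Omega)\cap H^1_0(\Omega)$ onto $L^s(\Omega)$.

**Assumptions 2.2** The functions $f^0,f^1$ and their derivatives in $y$ are continuous on $\bar\Omega\times\mathbb R\times U$. For every $\theta\in(0,1]$, we have $f_y\ge0$, and every state $y$ satisfies

(2.6) $\quad\min_{u\in U}f^1(x,y(x),u)<0<\max_{u\in U}f^1(x,y(x),u),\quad\forall x\in\Omega$.

**Assumptions 2.3** The integrands in (2.3) are continuous on $\bar\Omega\times\mathbb R^{d+1}\times U$. The function $g$ is $C^2$ on an open neighborhood of $\bar\Omega\times\mathbb R^{d+1}$, and its graph over each compact box in this neighborhood is subanalytic. Moreover, $\gamma_m\in L^1(\Gamma;\mathbb R^d)$.

For subanalytic sets, see [3]. Analytic functions and $C^2$ semialgebraic functions are allowed as $g$, and the first and second derivatives of $g$ are again subanalytic on compact boxes. Assumptions 2.1 hold if $\Gamma$ is analytic, and also for the Laplacian on convex polygons and on boxes (see [9]). The injection $Y\subset C^1(\bar\Omega)$ is compact.

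**Remark.** The terms $\ell_m$ allow some equality constraints that contain the control. If $\gamma$ and the $a_{ij}$ are analytic, Green's formula brings $\int_\Omega\gamma(x,y)f(x,y,r)dx=-\int_\Omega\gamma(x,y)Ay\,dx$ to the form (2.4). An example is the volume constraint $\int_\Omega\theta w\,dx=b_1$ for the equation $-\Delta y=\theta w$.

**Lemma 2.1** (i) The states are bounded in $Y$, uniformly in $r$ and $\theta$. The maps $r\mapsto y_r\in C^1(\bar\Omega)$ and $r\mapsto G(r)$ are continuous.

(ii) Let $r_1,\dots,r_k\in R$. The state of $r+\sum_jt_j(r_j-r)$, for $t_j\ge0$, $\sum_j t_j\le1$, is a $C^1$ function of $t$ with values in $Y$. Its derivative in $t_j$ at $t=0$ is the solution $z_j\in Y$ of

(2.7) $\quad Az_j+f_y(x,y_r,r)z_j=f(x,y_r,r)-f(x,y_r,r_j)$.

As elements of $C^1(\bar\Omega)$, the derivatives in $t$ are continuous in $(r,t)$.

**Proof.** Existence, uniqueness, and continuity in $C(\bar\Omega)$ of the state are given in [6], Theorems 2.1–2.2. The state satisfies $Ay+cy=-f(x,0,r)$ with some $c\ge0$. The maximum principle bounds it in $L^\infty$, and Assumptions 2.1 then bound it in $Y$. The compact injection gives (i).

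For $0\le c\in L^\infty$, the operator $A+c:Y\to L^s$ is an injective compact perturbation of an isomorphism, hence an isomorphism. The implicit function theorem gives the differentiability and (2.7). When $(r,t)$ converges, the coefficient and the right-hand side of the linearized equation converge weakly star in $L^\infty$. Its solutions are bounded in $Y$, hence relatively compact in $C^1(\bar\Omega)$, and we can pass to the limit. ∎

For $y\in Y$, we write $jy(x):=(x,y(x),\nabla y(x))$. We define the $\mathbb R^p$-valued function

(2.8) $\quad E:=g_y-\sum_i\,(g_{x_i\xi_i}+\xi_i\,g_{y\xi_i})$.

The map $J:Y\to\mathbb R^p$ is $C^2$, and integration by parts gives

(2.9) $\quad J'(y)\varphi=\int_\Omega\Big[E(jy)-\sum_{i,k}g_{\xi_i\xi_k}(jy)\,\partial_i\partial_ky\Big]\varphi\,dx+\ell(\varphi),\quad\varphi\in Y$.

**Lemma 2.2** If $\lambda\in\mathbb R^p$ satisfies $\lambda\cdot J'(y)=0$ and $\lambda\cdot g_{\xi\xi}(jy)\equiv0$, then $\lambda\cdot E(jy)\equiv0$ and $\lambda\cdot\ell=0$ on $Y$.

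**Proof.** Use (2.9), first for $\varphi\in C_c^\infty(\Omega)$, where $\ell$ vanishes, and then for all $\varphi\in Y$. ∎

## 3 Flat states and their levels

A function $y\in Y$ is called *flat* if there is $\lambda\in\mathbb R^p\setminus\{0\}$ such that

(3.1) $\quad\lambda\cdot\ell=0$ on $Y$, $\qquad\lambda\cdot E(jy)\equiv0,\qquad\lambda\cdot g_{\xi\xi}(jy)\equiv0$.

A subset of $\mathbb R^p$ is called *thin* if it is covered by countably many Lipschitz images of subsets of $\mathbb R^{p-1}$. Thin sets have measure zero, and for $p=1$ they are countable. We shall prove that $J$ maps the flat functions onto a thin set.

The two statements of the next proposition are known. For $X\subset\mathbb R^p\times\mathbb R^n$, we write $X_\lambda:=\{\zeta:(\lambda,\zeta)\in X\}$.

**Proposition 3.1** (i) (Lipschitz conic structure, [19]; see also [18].) Let $Z^0\subset Z$ be compact subanalytic subsets of $\mathbb R^n$, and let $B$ be a sufficiently small open ball centered at $\zeta_0\in Z$. There is a Lipschitz map $c:[0,1]\times(Z\cap B)\to Z\cap B$ such that $c(0,\cdot)$ is the identity, $c(1,\cdot)\equiv\zeta_0$, and $c(t,Z^0\cap B)\subset Z^0$ for every $t$.

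(ii) (Generic bi-Lipschitz triviality, [16], after [13].) Let $X^0\subset X$ be compact subanalytic subsets of $\mathbb R^p\times\mathbb R^n$. The projection of $X$ on $\mathbb R^p$ is a finite union of analytic submanifolds $S$ with the following property. Each $\lambda_0\in S$ has a neighborhood $O$ in $S$ for which there is a bi-Lipschitz homeomorphism

$$O\times X_{\lambda_0}\to X\cap(O\times\mathbb R^n),\qquad(\lambda,\zeta)\mapsto(\lambda,h_\lambda(\zeta)),$$

with $h_\lambda(X^0_{\lambda_0})=X^0_\lambda$.

Statement (i) is often formulated for a single set, with $c(t,\cdot)$ a homeomorphism onto the part of the set in a smaller ball for $t<1$. To obtain it for a pair, apply that form to $(Z\times\{0\})\cup(Z^0\times\mathbb R^{n+1})$, note that homeomorphisms preserve local dimension, and project on $\mathbb R^n$.

A subanalytic set may have cusps, and so need not be a Lipschitz retract of a neighborhood. The following lemma replaces such a retraction.

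**Lemma 3.1** Let $Z^0\subset Z\subset\mathbb R^n$ be compact and subanalytic. There are $\delta>0$ and a Lipschitz map

$$\Phi:[0,1]\times\{(\zeta,\zeta')\in Z\times Z:|\zeta-\zeta'|\le\delta\}\to Z$$

such that $\Phi(0,\zeta,\zeta')=\zeta$, $\Phi(1,\zeta,\zeta')=\zeta'$, and $\Phi(t,\zeta,\zeta')\in Z^0$ whenever $\zeta,\zeta'\in Z^0$.

**Proof.** Let $N:=2^n$ and $\eta_N:=1$. By compactness, we can choose successively positive numbers $\eta_{N-1},\dots,\eta_0$, with $\eta_{k-1}\le\eta_k/2$, such that every subset of $Z$ of diameter at most $3\eta_{k-1}$ lies in a ball as in Proposition 3.1(i) of diameter at most $\eta_k/2$.

Cover $Z$ by finitely many cubes of a fine grid, each meeting $Z$. Enlarge them slightly to closed cubes $D$ of diameter at most $\eta_0$. These fall into $N$ classes, each consisting of pairwise disjoint cubes. Let $\chi_D:\mathbb R^n\to[0,1]$ be Lipschitz, supported in $D$, and equal to 1 on the original cube. For $D$ in class $k$, let $c_D$ be the contraction of a ball as above that contains $\{\zeta\in Z:\operatorname{dist}(\zeta,D)\le\eta_{k-1}\}$.

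Set $\delta:=\eta_0$. We move the two points $\zeta,\zeta'$ in $N$ stages. If the *initial* point $\zeta$ lies in a cube $D$ of class $k$, then stage $k$ applies $c_D(t\chi_D(\zeta),\cdot)$, $0\le t\le1$, to both current points. Otherwise it leaves them fixed. By induction, both points are within $\eta_k$ of $\zeta$ after stage $k$, so all stages are defined.

The displacement produced by a cube $D$ is Lipschitz where $\zeta\in D$, and is bounded by a constant times $\chi_D(\zeta)$. Its extension by zero is therefore Lipschitz. Hence both paths are Lipschitz in $(t,\zeta,\zeta')$, and each stays in $Z^0$ if it starts there.

At some stage $\chi_D(\zeta)=1$. The two points coincide at the end of that stage, and they move together afterwards. We obtain $\Phi$ by following the first path and then the second one backwards. ∎

On $\mathbb R^{2d+1}$, with coordinates $(x,y,\xi)$, let $dx:=dx_1\wedge\dots\wedge dx_d$. Let $dx_{(i)}$ be its interior product with $\partial/\partial x_i$, and let $\vartheta:=dy-\sum_i\xi_i\,dx_i$. The $\mathbb R^p$-valued *Poincaré–Cartan form* of $g$ is

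(3.2) $\quad\Theta:=g\,dx+\sum_i g_{\xi_i}\,\vartheta\wedge dx_{(i)}$.

Since $d\vartheta\wedge dx_{(i)}=-d\xi_i\wedge dx$, the terms $g_{\xi_i}d\xi_i\wedge dx$ cancel in its differential, and

(3.3) $\quad d\Theta=\vartheta\wedge\Big(E\,dx-\sum_{i,k}g_{\xi_i\xi_k}\,d\xi_k\wedge dx_{(i)}\Big)$.

Let $\mathcal M$ be the set of maps $v\in W^{1,s}(\Omega;\mathbb R^{2d+1})$ with $v(\Gamma)\subset\Gamma\times\{0\}\times\mathbb R^d$. These maps are continuous on $\bar\Omega$, and they need not be graphs over $\Omega$. We set $I(v):=\int_\Omega v^*\Theta$. For $y\in Y$, we have $jy\in\mathcal M$ and $(jy)^*\vartheta=0$, so that

(3.4) $\quad I(jy)=\int_\Omega g(x,y,\nabla y)\,dx$.

**Lemma 3.2** Let $H(t,x)=F(t,V(x))$, $0\le t\le1$, where $F$ is Lipschitz and $V$ is a vector function in $W^{1,s}(\Omega)$. If $H_t:=H(t,\cdot)\in\mathcal M$ for every $t$, then

(3.5) $\quad I(H_1)-I(H_0)=\int_{(0,1)\times\Omega}H^*d\Theta$.

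**Proof.** The form $\Theta$ is a sum of terms $\omega=\phi\,dz_1\wedge\dots\wedge dz_d$, where $\phi$ is $C^1$ and $z$ consists of $d$ of the $d+1$ coordinates $(x,y)$. It suffices to treat one such term.

The set $K:=z(\Gamma\times\{0\})\subset\mathbb R^d$ is compact and has measure zero. Choose smooth functions $\chi_k:\mathbb R^d\to[0,1]$, equal to 1 near $K$, that converge pointwise to $1_K$. The form $\omega_k:=(1-\chi_k(z))\,\omega$ vanishes near $H([0,1]\times\Gamma)$. Since $d\chi_k(z)\wedge\omega=0$, we have $d\omega_k=(1-\chi_k(z))\,d\omega$.

We have $|\partial_tH|\le C$ and $|\nabla_xH|\le C|\nabla V|$ a.e. Extend $H$ by $H_0$ for $t<0$ and by $H_1$ for $t>1$, mollify it, and apply Stokes' theorem to the pullback of $\omega_k$ on $(-1,2)\times\Omega'$, where $\Omega'\Subset\Omega$ is large. There is no lateral boundary term. The mollified maps converge uniformly, their $x$-derivatives converge in $L^s$, and their $t$-derivatives converge boundedly a.e. Since $s>d$, we obtain (3.5) with $\omega_k$ in place of $\Theta$.

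It remains to let $k\to\infty$. By dominated convergence, it suffices to show that $H^*(dz_1\wedge\dots\wedge dz_d)=0$ a.e. on $\{z\circ H\in K\}$, and similarly for $H_0,H_1$. Outside a null set, the domain is a countable union of sets on each of which the Sobolev map $z\circ H$ and its derivative agree with those of a $C^1$ map. Where such a map has rank $d$, it is a submersion, and the preimage of $K$ is null. Elsewhere the pullback vanishes. ∎

The following theorem is our substitute for Sard's theorem.

**Theorem 3.1** The set $\{J(y):y\in Y\text{ is flat}\}$ is thin.

**Proof.** After a linear change of coordinates in $\mathbb R^p$, the space $\{\lambda:\lambda\cdot\ell=0\}$ is $\mathbb R^{p'}\times\{0\}$. If $p'=0$, there are no flat functions. Otherwise it suffices to prove the theorem for $(J_1,\dots,J_{p'})$. We can therefore suppose that $\ell=0$. We can also restrict ourselves to functions with $(y,\nabla y)\in[-L,L]^{d+1}$, for a fixed integer $L$. The sets

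$$X:=\{(\lambda,\zeta):|\lambda|=1,\ \zeta\in\bar\Omega\times[-L,L]^{d+1},\ \lambda\cdot E(\zeta)=0,\ \lambda\cdot g_{\xi\xi}(\zeta)=0\},$$

$$X^0:=\{(\lambda,\zeta)\in X:\zeta\in\Gamma\times\{0\}\times\mathbb R^d\}$$

are compact and subanalytic. By (3.3),

(3.6) $\quad\lambda\cdot d\Theta=0$ at every point of $X_\lambda$.

The projection of $X$ is covered by countably many sets $O\subset S$ as in Proposition 3.1(ii), each the image of a closed ball under a chart of $S$. Fix one of them, and let $k:=\dim S$. Let $\mathcal M_0$ be the set of $v\in\mathcal M$ with values in $X_{\lambda_0}$. For $v\in\mathcal M_0$ and $\lambda\in O$, we have $h_\lambda\circ v\in\mathcal M$, and we define

$$I_v(\lambda):=I(h_\lambda\circ v)\in\mathbb R^p,\qquad\sigma_v(\lambda):=\lambda\cdot I_v(\lambda).$$

We first vary $\lambda$. Join $\lambda,\lambda'\in O$ by a path $\lambda(t)$ in $O$, $0\le t\le1$, of speed at most $C|\lambda'-\lambda|$. Apply Lemma 3.2 to $H_t:=h_{\lambda(t)}\circ v$. Since $|\partial_tH|\le C|\lambda'-\lambda|$ and $|\nabla_xH|\le C|\nabla v|$, the function $I_v$ is Lipschitz. By (3.6), we have $\lambda\cdot d\Theta=(\lambda-\lambda(t))\cdot d\Theta$ at the points $H(t,x)$. Hence

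$$|\lambda\cdot(I_v(\lambda')-I_v(\lambda))|\le C_v|\lambda'-\lambda|^2,$$

and consequently

(3.7) $\quad\sigma_v(\lambda')-\sigma_v(\lambda)=(\lambda'-\lambda)\cdot I_v(\lambda)+\mathcal O(|\lambda'-\lambda|^2)$.

Next we vary $v$. Let $\delta,\Phi$ be given by Lemma 3.1 for the pair $X^0_{\lambda_0}\subset X_{\lambda_0}$, and let $v,v'\in\mathcal M_0$ satisfy $\|v-v'\|_\infty\le\delta$. For each $\lambda\in O$, the homotopy $h_\lambda(\Phi(t,v(x),v'(x)))$ satisfies the assumptions of Lemma 3.2 and takes its values in $X_\lambda$. By (3.6), $\sigma_v=\sigma_{v'}$ on all of $O$. Comparing the values of these two functions, and their derivatives given by (3.7), we obtain

(3.8) $\quad I_{v'}(\lambda)-I_v(\lambda)\in N_\lambda:=(\mathbb R\lambda\oplus T_\lambda S)^\perp$.

Since $S$ lies in the unit sphere, $N_\lambda$ has dimension $p-1-k$. The pairs $(\lambda,\mu)$ with $\lambda\in S$ and $\mu\in N_\lambda$ thus form a smooth manifold of dimension $p-1$. Therefore the set

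$$\Sigma_v:=\{I_v(\lambda)+\mu:\lambda\in O,\ \mu\in N_\lambda\}$$

is thin.

Finally, choose a countable subset of $\mathcal M_0$ that is dense for the uniform norm. Let $y$ satisfy (3.1) with $\lambda\in O$. Then $v':=h_\lambda^{-1}\circ jy$ belongs to $\mathcal M_0$, and $J(y)=I_{v'}(\lambda)$ by (3.4). By (3.8), $J(y)\in\Sigma_v$ for some $v$ in the countable subset. ∎

We say that $J$ has the *Sard property* if its critical values, i.e. the values $J(y)$ at points where $J'(y):Y\to\mathbb R^p$ is not onto, form a null set. We do not know whether Assumptions 2.3 imply this property. It holds in the following two cases.

**Proposition 3.2** The map $J$ has the Sard property if

(i) $g$ is affine in $\xi$, in particular if it does not depend on $\xi$; or

(ii) $A=-\Delta$, $g_1=|\xi|^2$, and $g_2,\dots,g_p$ are analytic and do not depend on $\xi$.

**Proof.** In case (i), every critical point is flat by Lemma 2.2. In case (ii), let $\lambda\cdot J'(y)=0$ with $\lambda\ne0$. If $\lambda_1=0$, then $y$ is flat. Otherwise we take $\lambda_1=1$, and then

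$$-2\Delta y+\sum_{m=2}^p\lambda_mg_{my}(x,y)=0.$$

The left-hand side is a $C^\infty$ Fredholm map from $\mathbb R^{p-1}\times Y$ to $L^s$. By the Lyapunov–Schmidt reduction, its zeros lie in countably many finite dimensional $C^\infty$ submanifolds. They are critical points of $J$ restricted to these submanifolds, and the classical Sard theorem applies. ∎

## 4 Exactness of the relaxation

A control $r\in R$, with state $y$, is called *interior* if for every compact $K\subset\Omega$ there is $\delta>0$ such that

(4.1) $\quad\min_{u\in U}f(x,y(x),u)+\delta\le f(x,y(x),r)\le\max_{u\in U}f(x,y(x),u)-\delta$, a.e. in $K$.

**Lemma 4.1** Let $r\in R$ have state $y$. Suppose either that $J'(y)$ is onto, or that $r$ is interior and $y$ is not flat. Then there are an invertible matrix $V$ and a continuous family $r^t\in R$, $t\in[0,t_0]^p$, $t_0>0$, with $r^0=r$ and

(4.2) $\quad\hat G(r^t)=\hat G(r)+Vt+o(|t|)$.

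**Proof.** Choose $w_+,w_-\in W$ that respectively maximize and minimize $f(x,y(x),\cdot)$ on $U$. For a measurable set $D\subset\Omega$, consider the two controls equal to $w_\pm$ on $D$ and to $r$ elsewhere. They show that the linear span of the right-hand sides in (2.7) contains

$$1_D\,[f(x,y,w_+)-f(x,y,w_-)].$$

The bracket is positive by (2.6), so this span is dense in $L^s$. The solutions of (2.7) therefore span a dense subspace of $Y$. Hence we can choose $r_1,\dots,r_k$ such that the vectors $v_j:=J'(y)z_j$ form a basis of the range of $J'(y)$. If $k=p$, we take $r^t:=r+\sum_jt_j(r_j-r)$.

Suppose now that $k<p$, so that $r$ is interior and $y$ is not flat. By Lemma 2.2, the range of $J'(y)$ and the vectors $g_{\xi\xi}(jy(x))[\eta,\eta]$, $x\in\Omega$, $\eta\in\mathbb R^d$, together span $\mathbb R^p$. Complete $v_1,\dots,v_k$ to a basis by vectors

$$\bar v_j=g_{\xi\xi}(jy(x^j))[\eta^j,\eta^j],\qquad j=k+1,\dots,p.$$

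If $\chi\in C_c^\infty(\Omega)$ and $\varphi:=N^{-1}\chi\sin(N\eta^j\cdot x)$, then

$$\tfrac12J''(y)[\varphi,\varphi]\to\tfrac14\int_\Omega\chi^2\,g_{\xi\xi}(jy)[\eta^j,\eta^j]\,dx\quad\text{as }N\to\infty.$$

We take $\int\chi^2dx=4$, with $\chi$ supported near $x^j$. In this way, for any $\varepsilon>0$, we obtain functions $\varphi_{ji}\in C_c^\infty(\Omega)$, $j>k$, $i=0,\dots,p$, with pairwise disjoint supports and

$$\big|\tfrac12J''(y)[\varphi_{ji},\varphi_{ji}]-\bar v_j\big|<\varepsilon.$$

For each $j>k$, the $p+1$ vectors $J'(y)\varphi_{ji}$ are linearly dependent. Hence there is $\varphi_j=\sum_i\beta_{ji}\varphi_{ji}$, with $\sum_i\beta_{ji}^2=1$, such that $J'(y)\varphi_j=0$. Since the supports are disjoint, $v_j:=\frac12J''(y)[\varphi_j,\varphi_j]$ is within $\varepsilon$ of $\bar v_j$, and $J''(y)[\varphi_j,\varphi_{j'}]=0$ for $j\ne j'$. For small $\varepsilon$, the matrix $V:=(v_1,\dots,v_p)$ is invertible.

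Let $\tilde y^t$ be the state of $\tilde r^t:=r+\sum_{j\le k}t_j(r_j-r)$, and set

(4.3) $\quad y^t:=\tilde y^t+\sum_{j>k}\sqrt{t_j}\,\varphi_j$.

Taylor's formula gives $J(y^t)=J(y)+Vt+o(|t|)$.

It remains to realize $y^t$ as a state. The residual $e^t:=-Ay^t-f(x,y^t,\tilde r^t)$ vanishes outside the union $K$ of the supports of the $\varphi_j$. It is continuous in $t$ with values in $L^\infty$, and $e^0=0$. By (4.1), for small $t$ the functions

$$d_\pm^t:=\pm[f(x,y^t,w_\pm)-f(x,y^t,\tilde r^t)]$$

are at least $\delta/2$ on $K$. Set $\alpha_\pm^t:=\max(\pm e^t,0)/d_\pm^t$ on $K$, and $\alpha_\pm^t:=0$ elsewhere. For small $t$,

$$r^t:=(1-\alpha_+^t-\alpha_-^t)\,\tilde r^t+\alpha_+^t\delta_{w_+}+\alpha_-^t\delta_{w_-}$$

belongs to $R$ and is continuous in $t$. Since $f(x,y^t,r^t)=f(x,y^t,\tilde r^t)+e^t=-Ay^t$, its state is $y^t$. ∎

Let $\mathcal N\subset R$ be open. We say that $\beta\in\mathbb R^p$ is *stably attained in* $\mathcal N$ if there are $\rho>0$ and a continuous map $\sigma:\bar B(\beta,\rho)\to\mathcal N$ such that

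(4.4) $\quad|\hat G(\sigma(a))-a|<\rho,\quad\forall a\in\bar B(\beta,\rho)$.

Every continuous map $F$ that is sufficiently close to $\hat G\circ\sigma$ in the uniform norm then takes the value $\beta$, by Brouwer's theorem applied to $a\mapsto\beta+a-F(a)$. A control $r$ is called *stable* if $\hat G(r)$ is stably attained in every open neighborhood of $r$.

**Lemma 4.2** Every stable control $r$ is a limit of classical controls $w_k$ with $\hat G(w_k)=\hat G(r)$.

**Proof.** It suffices to approximate $\sigma$ in (4.4) uniformly by continuous maps with values in $W$. We use the chattering construction (cf. [20]). By the density of $W$ and a partition of unity, $\sigma$ is uniformly close to a map $a\mapsto\sum_{i=1}^l\alpha_i(a)\delta_{u_i}$, with $u_i\in W$ and continuous convex weights $\alpha_i$. Set $w^N(a)(x):=u_i(x)$ when the fractional part of $Nx_1$ lies in $[\sum_{j<i}\alpha_j(a),\sum_{j\le i}\alpha_j(a))$. Then $w^N$ is continuous in $a$. By the Riemann–Lebesgue lemma, it converges to the above map as $N\to\infty$, uniformly in $a$. ∎

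The family in Lemma 4.1 is one-sided, so it does not make $r$ stable. The next theorem shows that stability can nevertheless fail only at a thin set of levels.

**Theorem 4.1** Under Assumptions 2.1–3, for every $\theta\in(0,1]$ there is a thin set $\Sigma_\theta\subset\mathbb R^p$ with the following property. If $\hat G(r)\notin\Sigma_\theta$, and if $r$ is interior or $J'(y_r)$ is onto, then $r$ is stable. In particular, $r$ is then a limit of classical controls that satisfy the same equality constraints exactly.

**Proof.** Let $\mathcal N$ belong to a countable base of $R$. Let $\Sigma(\mathcal N)$ be the set of values $\hat G(r)$ that are not stably attained in $\mathcal N$, where $r\in\mathcal N$ satisfies the assumptions of Lemma 4.1.

Let $\beta=\hat G(r)$ be such a value, and let $r^t,V$ be as in (4.2). Take $t'$ in the open cone

$$C:=\{t\in\mathbb R^p:t_j>|t|/(2\sqrt p),\ j=1,\dots,p\},$$

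and set $\beta':=\beta+Vt'$ and $\rho:=|t'|/(2\sqrt p\,\|V^{-1}\|)$. For $|a-\beta'|\le\rho$, the point $t(a):=V^{-1}(a-\beta)$ has positive coordinates and norm at most $2|t'|$. If $t'$ is small, then $\sigma(a):=r^{t(a)}$ lies in $\mathcal N$, and $|\hat G(\sigma(a))-a|=o(|t'|)<\rho$. Thus $\beta'$ is stably attained in $\mathcal N$.

Every point of $\Sigma(\mathcal N)$ is therefore the vertex of a truncated open cone that does not meet $\Sigma(\mathcal N)$. Such a set is thin (cf. [17], Chapter IX). Indeed, we may take the cones circular, with rational axis, aperture and height. Split the set into countably many parts, each having a common cone and a diameter smaller than its height. No difference of two points of one part lies in the cone, so each part is a Lipschitz graph over a subset of the hyperplane orthogonal to the axis.

Let $\Sigma_\theta$ be the union of the sets $\Sigma(\mathcal N)$ and the set in Theorem 3.1. If $r$ is as in the statement, then $y_r$ is not flat, so Lemma 4.1 applies. Hence $\hat G(r)$ is stably attained in every basic neighborhood of $r$. ∎

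We now show that, for almost every level, it suffices to consider stable controls.

**Lemma 4.3** There is an at most countable set $\mathcal E\subset(0,1]$, empty if $J$ has the Sard property, such that the following holds for every $\theta\notin\mathcal E$ and almost every $b\in\mathbb R^q$. For each real $a>c_R(\theta,b)$, there is a stable control $r$ with

(4.5) $\quad G_0(r)<a,\qquad\hat G(r)=\hat b,\qquad G_m(r)<b_m,\ \ m=p+1,\dots,q$.

**Proof.** We display the gain by writing $G^\theta$. Let

$$Q:=[0,\infty)\times\{0\}^p\times[0,\infty)^{q-p},\qquad T_\theta:=G^\theta(R)+Q.$$

The set $T_\theta$ is closed, and is the epigraph $\{(a,b):a\ge c_R(\theta,b)\}$. Let $e\in Q$ have all its unconstrained coordinates equal to 1. Let $T^\circ_\theta\subset T_\theta$ be the set of $(a,b)$ for which (4.5) holds for some interior control.

Let $\theta'<\theta$, and let $y$ be the state of $r'\in R$ for the gain $\theta'$. By (2.6), a measurable mixture $r_0$ of a maximizer and a minimizer of $f^1(x,y(x),\cdot)$ satisfies $f^1(x,y,r_0)=0$. Set

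$$\kappa:=\theta'/\theta,\qquad r:=\kappa r'+(1-\kappa)r_0.$$

Then $f^1(x,y,r)=\kappa f^1(x,y,r')$, so $y$ is the state of $r$ for the gain $\theta$. The control $r$ is interior, because the minimum and the maximum in (2.6) are continuous in $x$.

The equality functionals of $r$ and $r'$ agree. By Lemma 2.1, the other functionals differ by less than $M(1-\kappa)\le M\log(\theta/\theta')$, where $M$ depends only on the data. Consequently,

(4.6) $\quad T_{\theta'}-M(\log\theta')\,e\ \subset\ T^\circ_\theta-M(\log\theta)\,e\ \subset\ T_\theta-M(\log\theta)\,e$.

The Gaussian measure of $T_\theta-M(\log\theta)e$ is thus nondecreasing in $\theta$. Let $\mathcal E$ be the set of points where it is not left continuous. For $\theta\notin\mathcal E$, (4.6) shows that $T_\theta\setminus T_\theta^\circ$ is null. By Fubini's theorem, for almost every $b$ we have $(a,b)\in T^\circ_\theta$ for almost every, hence every, $a>c_R(\theta,b)$. If also $\hat b\notin\Sigma_\theta$, the corresponding interior controls are stable by Theorem 4.1.

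Suppose now that $J$ has the Sard property, and let $\theta$ be arbitrary. The Borel set $T_\theta\setminus\bigcup_{k\ge1}(T_\theta+e/k)$ meets each line parallel to $e$ in at most one point, and so it is null. As above, for almost every $b$ and every $a>c_R(\theta,b)$, some $r\in R$ satisfies (4.5). This control is stable if $\hat b$ is neither a critical value of $J$ nor a point of $\Sigma_\theta$. ∎

The following theorem is our main result.

**Theorem 4.2** Under Assumptions 2.1–3, for every gain $\theta$ outside the at most countable set $\mathcal E$,

(4.7) $\quad c_W(\theta,b)=c_R(\theta,b)$ for almost every $b\in\mathbb R^q$.

In particular, at almost every level the classical problem is feasible if the relaxed one is. If $J$ has the Sard property, e.g. if $g$ does not depend on the gradient, this holds for every $\theta\in(0,1]$.

**Proof.** Let $b$ be as in Lemma 4.3. We may suppose that $c_R(\theta,b)<\infty$. For $a>c_R(\theta,b)$, take a stable control satisfying (4.5). By Lemma 4.2 and the continuity of $G$, some classical control also satisfies (4.5). Hence $c_W(\theta,b)<a$. ∎

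**Remark.** The theorem concerns infima, and the classical infimum need not be attained. We do not know whether (4.7) can actually fail at some gain.

## 5 Unperturbed discretizations and behavior in the limit

In this section $\Omega$ is a polyhedron, with simplicial partitions whose mesh sizes tend to zero. Let $R^n\subset R$ be the set of elementwise constant relaxed controls, and let $G^n:R^n\to\mathbb R^{q+1}$ be the vector of discrete functionals.

**Assumptions 5.1** Each $G^n$ is continuous. If $r^n\in R^n$ and $r^n\to r$ in $R$, then $G^n(r^n)\to G(r)$.

For piecewise linear finite element states and functionals of the form (2.3), these properties are proved in [6], Theorem 3.2 and Lemma 3.2, under the growth conditions (3.1)–(3.5) of that paper.

Problem $P^n(\theta,b)$ is Problem $P(\theta,b)$ with $R^n,G^n$ in place of $R,G$, and with the *same* level $b$. Thus all the feasibility perturbations of [6] are zero. Its value is denoted by $c^n(\theta,b)$.

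**Theorem 5.1** Under Assumptions 2.1–3 and 5.1, for every $\theta\notin\mathcal E$ and almost every $b\in\mathbb R^q$,

(5.1) $\quad\lim_{n\to\infty}c^n(\theta,b)=c_R(\theta,b)=c_W(\theta,b)$.

If Problem $P(\theta,b)$ is feasible at such a level, then Problem $P^n(\theta,b)$ has a solution for all large $n$, and all accumulation points of these solutions solve Problem $P(\theta,b)$.

**Proof.** Let $\Pi^n:R\to R^n$ be the operator of elementwise averaging. It is continuous. Since the test functions $\phi_i$ are uniformly continuous, $\Pi^nr\to r$ uniformly on $R$. In particular, any convergent subsequence of discrete controls can be completed to a convergent sequence, so Assumptions 5.1 hold also along subsequences. By compactness, $G^n\circ\Pi^n\to G$ uniformly on $R$.

Accumulation points of admissible discrete controls are admissible, and the costs converge along the corresponding subsequences. Hence $\liminf c^n\ge c_R$, also when $c_R=+\infty$.

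Now let $b,a,r$ be as in Lemma 4.3. Let $\mathcal N$ be an open neighborhood of $r$ on which the strict inequalities in (4.5) hold, and let $\sigma$ be as in (4.4), with $\beta=\hat b$. The continuous maps $G^n\circ\Pi^n\circ\sigma$ converge uniformly to $G\circ\sigma$. For large $n$, they therefore satisfy the strict inequalities on the whole ball and, by Brouwer's theorem, the equalities at some point of it. Thus $c^n<a$ for large $n$.

Together with Theorem 4.2, this proves (5.1). The remaining assertions follow from (5.1), Assumptions 5.1 and the compactness of $R^n$. ∎

## 6 Multipliers and exact penalization

In this section we need the Sard property and differentiable data.

**Assumptions 6.1** The map $J$ has the Sard property. The integrands in (2.3) have derivatives in $(y,\xi)$ that are continuous on $\bar\Omega\times\mathbb R^{d+1}\times U$.

By Lemma 2.1, the directional derivatives $DG_m(r,r'-r)$ then exist. We measure the violation of the constraints by

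$$\Delta_b(r):=\Big(\sum_{m=1}^p|G_m(r)-b_m|^2+\sum_{m=p+1}^q\max(0,G_m(r)-b_m)^2\Big)^{1/2}.$$

**Theorem 6.1** Under Assumptions 2.1–3 and 6.1, the following holds for every $\theta\in(0,1]$ and almost every $b$ for which Problem $P(\theta,b)$ is feasible.

(i) Every optimal control $r$ has multipliers $\lambda_0=1,\lambda_1,\dots,\lambda_q$ such that

(6.1) $\quad\sum_{m=0}^q\lambda_mDG_m(r,r'-r)\ge0,\quad\forall r'\in R$,

(6.2) $\quad\lambda_m\ge0,\qquad\lambda_m(G_m(r)-b_m)=0,\qquad m=p+1,\dots,q$.

(ii) There is a constant $K$ such that $G_0(r)+K\Delta_b(r)\ge c_R(\theta,b)$ for every $r\in R$.

**Proof.** Let $r$ be a control with $J'(y_r)$ onto, and choose $r_1,\dots,r_p$ as in the proof of Lemma 4.1. The vectors $v_j:=DG(r,r_j-r)$, together with the coordinate vectors $e_0,e_{p+1},\dots,e_q$ that generate $Q$, form a basis of $\mathbb R^{q+1}$. By Lemma 2.1(ii), for each $\varepsilon>0$ there are a compact neighborhood $\mathcal N$ of $r$ and $t_0>0$ such that

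$$\Big|G\Big(r'+\sum_jt_j(r_j-r')\Big)-G(r')-\sum_jt_jv_j\Big|\le\varepsilon|t|,\qquad r'\in\mathcal N,\ t\in[0,t_0]^p.$$

Fix $\varepsilon$ small, and add nonnegative multiples of $e_0,e_{p+1},\dots,e_q$ as further parameters. The argument of Theorem 4.1, with Brouwer's theorem in $\mathbb R^{q+1}$, gives an open circular cone $C$ and $\delta>0$ such that

(6.3) $\quad T(\mathcal N)+(C\cap B(0,\delta))\subset\operatorname{int}T_\theta$, where $T(\mathcal N):=G(\mathcal N)+Q$.

Choose countably many such sets $\mathcal N$ whose interiors cover all controls with $J'(y_r)$ onto. For each of them, cover $T(\mathcal N)$ by countably many open balls $D$ that meet it and have diameter less than $\delta$. The set $(T(\mathcal N)\cap D)+C$ is the strict epigraph of a Lipschitz function in the direction of the axis of $C$. Its closure contains $T(\mathcal N)\cap D$. By (6.3), its boundary contains every point of $T(\mathcal N)\cap D$ that is not interior to $T_\theta$.

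On these countably many Lipschitz hypersurfaces, consider the points where there is no tangent hyperplane, or where the tangent hyperplane is parallel to $e_0$. By Rademacher's theorem and the area formula, their projections on the space of levels form a null set. We discard these levels, and also those for which $\hat b$ is a critical value of $J$.

Let $b$ be a remaining feasible level, and let $z:=(c_R(\theta,b),b)$. Then $z\notin\operatorname{int}T_\theta$. Any optimal control $r$ lies in the interior of one of the sets $\mathcal N$, and $z\in T(\mathcal N)$. The tangent hyperplane at $z$ gives a vector $\lambda\in\mathbb R^{q+1}$, with $\lambda_0\ne0$, such that

(6.4) $\quad\lambda\cdot(z'-z)\ge-o(|z'-z|),\quad z'\in T(\mathcal N),\ z'\to z$.

Taking $z'=z+te_0$, $t>0$, gives $\lambda_0>0$, and we normalize $\lambda_0=1$. Taking $z'=z+G(r+t(r'-r))-G(r)$ gives (6.1). For $m>p$, we can take $z'=z+te_m$, and also $z'=z-te_m$ if $G_m(r)<b_m$. This gives (6.2).

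If (ii) fails, there are controls $r_k$ with $G_0(r_k)+k\Delta_b(r_k)<c_R(\theta,b)$. A subsequence converges to an optimal control $r$. Let $z_k$ be obtained from $G(r_k)$ by replacing $G_m(r_k)$ by $\max(G_m(r_k),b_m)$ for $m>p$. Along the subsequence, $z_k\in T(\mathcal N)$ eventually, $z_k\to z$, and $(z_k-z)/|z_k-z|\to-e_0$. This contradicts (6.4). ∎

**Remark.** If $r$ minimizes $G_0+\frac M2\Delta_b^2$ on $R$, then (ii) gives $M\Delta_b(r)\le2K$. The multipliers of the quadratic penalty method are thus bounded as $M\to\infty$. This concerns global minimizers; we make no such claim for the stationary points produced by a descent method.

## 7 Examples

**Example 1.** The examples of [6] have $\Omega=(0,1)^2$, $A=-\Delta$, $U=\{-1\}\cup[0,1]$, and

$$f=y^3/3+(2-\bar w(x))y-h(x)+\theta uy,\qquad\theta=1,$$

with continuous functions $\bar w\le1$ and $h$, where $h>0$ in $\Omega$. All states are positive in $\Omega$ by the maximum principle, so (2.6) holds. By Proposition 3.2, Theorems 4.2 and 6.1 apply at $\theta=1$ if we prescribe any number of moments $\int_\Omega y^kdx$, with or without the energy $\int_\Omega|\nabla y|^2dx$.

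If we also prescribe $\int_\Omega(\partial_1y\,\partial_2y+y^3)dx$ or $\int_\Omega(|\nabla y|^2-1)^2dx$, we meet Euler–Lagrange equations of hyperbolic or changing type. Theorem 4.2 still applies, for all but countably many gains.

**Example 2.** The dimension of the exceptional set in Theorem 4.1 cannot be lowered. Let $-\Delta y=\theta w$ on the unit square, with $U=\{-1,1\}$, and let $\psi_1,\dots,\psi_{p-1}$ be orthonormal Dirichlet eigenfunctions. Set

$$J_m(y):=\int_\Omega\psi_my\,dx,\quad m<p,\qquad J_p(y):=\int_\Omega y^2dx.$$

At a level with $b_p=\sum_{m<p}b_m^2$, the only possible state is $y=\sum_{m<p}b_m\psi_m$. For small $b$ we have $\|\Delta y\|_\infty<\theta$. Then $y$ is the state of an interior relaxed control, and of no classical control. Thus $c_R<c_W=+\infty$ on a piece of a hypersurface.

**Example 3.** Let $\Omega$ be a ball in $\mathbb R^d$, $d\ge1$, and let $U=\{-1,1\}$. Consider the system

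(7.1) $\quad-\Delta y=\theta w,\qquad-\Delta z=F(x,y)$ in $\Omega$, $\qquad y=z=0$ on $\Gamma$,

with the equality functionals $G_m:=\int_\Omega g_m(x,y,z)\,dx$, $m=1,2$.

**Theorem 7.1** There are $C^\infty$ functions $F,g_1,g_2$, bounded together with each of their derivatives, such that for every $\theta\in[1/2,1]$:

(i) the values $(G_1,G_2)$ of the relaxed controls fill exactly the square $[0,1]^2$;

(ii) for every classical control, at least one of $G_1,G_2$ is a dyadic rational.

Hence the classical problem is infeasible at almost every level where the relaxed problem is feasible.

**Proof.** In a closed ball $B\subset\Omega$, choose disjoint balls $B_j$ of radii $\rho_j=c_0j^{-2}$. Let $B_j'$ and $B_j''$ be the concentric balls of radii $\rho_j/2$ and $\rho_j/4$. By translating and scaling fixed nonnegative functions, choose

- $\varphi_j\in C_c^\infty(B_j)$, equal to 1 on $B_j'$;
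- $\psi_j\in C_c^\infty(B_j')$, equal to 1 on $B_j''$;
- $\eta_j\in C_c^\infty(B_j'')$, with integral 1.

Let $\varepsilon_j:=c_1\rho_j^2$, with $c_1$ so small that $\varepsilon_j|\Delta\varphi_j|\le1/2$.

Choose smooth functions $\Lambda,S,\chi:\mathbb R\to[0,1]$, constant near $\pm\infty$, as follows. The function $\Lambda$ vanishes exactly at 0 and 1, and equals 1 on $[1/4,3/4]$. The function $S$ equals 0 on $(-\infty,1/3]$ and 1 on $[2/3,\infty)$. The function $\chi$ equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$.

Set $n_k:=(2d)^{2k}$ and $\tau_k:=\exp(-2\sqrt{n_k})$, so that $\tau_k^{1/d}=\tau_{k-1}^2$. Consider the blocks $D_k:=\{j:n_{k-1}<j\le n_k\}$ for $k\ge k_0$, where $k_0$ is chosen below. Give the indices $j$ of the odd blocks, in increasing order, the weights $\mu_j=1/2,1/4,1/8,\dots$, and do the same for the even blocks. Define

(7.2) $\quad F(x,y):=\sum_{j\ge1}e^{-\sqrt j}\,\psi_j(x)\,\Lambda(y/\varepsilon_j)$,

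(7.3) $\quad g_m(x,y,z):=\sum_{k\ge k_0,\ k\equiv m\ (\mathrm{mod}\ 2)}\chi(z/\tau_k)\sum_{j\in D_k}\mu_j\,\eta_j(x)\,S(y/\varepsilon_j)$.

A derivative of order $N$ multiplies the terms by at most a power of $j$ and, in (7.3), by $\tau_k^{-N}=e^{2N\sqrt{n_k}}$. For $j\in D_k$ and $k\ge k_0+2$, we have $\mu_j\le2^{-|D_{k-2}|}\le e^{-cn_k}$. Both series therefore converge uniformly with all their derivatives.

(i) Clearly $0\le G_m\le1$. For any sequence $\omega_j\in\{0,1\}$, the function $y:=\sum_j\omega_j\varepsilon_j\varphi_j$ belongs to $W^{2,\infty}$ and satisfies $|\Delta y|\le1/2$. It is thus the first state component of a relaxed control. We have $F(x,y(x))\equiv0$, so $z=0$, and $G_m=\sum_j\omega_j\mu_j$, summed over the blocks of parity $m$. These pairs fill the square.

(ii) Let $(y,z)$ be the state of a classical control, and let $\pi_0:=\int_\Omega F(x,y)dx$. Since $|\Delta y|=\theta$ a.e., the function $y$ is not constant on $B_1''$, and so $\pi_0>0$. The Green function has a positive lower bound on $B\times B$. Moreover, $\|z\|_\infty\le C\|F(\cdot,y)\|_{L^d}$, and $0\le F\le1$. Hence

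(7.4) $\quad c\,\pi_0\le z\le C\pi_0^{1/d}$ on $B$.

The functions $y$ have a common Lipschitz constant. If $y/\varepsilon_j\in[1/3,2/3]$ at some point of $B_j''$, then $\Lambda(y/\varepsilon_j)=1$ on a subset of $B_j''$ of measure at least $c\varepsilon_j^d$. Since $B_j''$ is connected, it follows that

(7.5) $\quad\pi_0<c\,e^{-\sqrt j}j^{-4d}$ implies that $S(y/\varepsilon_j)$ is identically 0 or identically 1 on $B''_j$.

The constants in (7.4) and (7.5) do not depend on $k_0$, on $\theta$, or on the control.

If block $k$ makes a nonzero contribution to $G_1$ or $G_2$, then $z<2\tau_k$ somewhere in $B$. By (7.4), $\pi_0\le C\tau_k$. Since $\pi_0>0$, only finitely many blocks contribute. If none does, then $G_1=G_2=0$.

Otherwise, let $k$ be the last contributing block. If $k_0$ was chosen large enough, the bound $\pi_0\le Ce^{-2\sqrt{n_k}}$ implies the hypothesis of (7.5) for all $j\le n_k$. By (7.4), it also gives $z\le C\tau_{k-1}^2\le\tau_{k-1}$ on $B$. Every block before block $k$ therefore contributes a sum of some of its weights. The functional whose parity is opposite to that of $k$ is thus a finite sum of negative powers of 2. ∎

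**Remark.** For the single smooth integrand $g:=\sum_j2^{-j}\eta_j(x)S(y/\varepsilon_j)$, all the functions $\sum_j\omega_j\varepsilon_j\varphi_j$ are flat, and their values fill $[0,1]$. This is a form of Kupka's example [11], and it shows that Theorem 3.1 is false for general $C^\infty$ integrands. We do not know whether Theorem 4.2 remains true for one state equation and general $C^\infty$ integrands.
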